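# Near-Optimal Audits of Many Independent Claims with Bounded Fines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tax return or benefit application contains many claims, and each can be checked separately. Das, Yu and Zhang optimize audits against the worst equilibrium when one audit verifies the entire report. They leave open partial verification and the joint design of payments and audits. We address both for reports made of $d$ independent, additive claims. Honest agents must receive at least their entitlement. Each fine exceeds the amount claimed and lies between the cost of a check and a constant multiple of that cost. The principal's loss is overpayment plus audit cost.

First, we give an entropy formula for the optimal loss, accurate up to a factor $1+\epsilon$ and an additive multiple of the largest single claim. A sum of $O(\log d)$ standard deductions attains it. Second, we give a polynomial-time approximation scheme with no additive error, provided each claim's mean absolute deviation is at least a constant fraction of its mean. The scheme competes with all policies on the exponentially large type space, and truthful reporting is its only equilibrium.

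## 1 Introduction

An agency that audits applications must decide whom to audit and which parts of the application to check. It must also decide how much to pay without asking for proof, as a tax authority does when it offers a standard deduction. What is the best combination of these decisions?

Das, Yu and Zhang [9] solve the audit problem for $m$ ordered types when payments are fixed and one audit detects any lie. Their algorithm takes $O(m^2)$ time because a lie is worth the same to every agent who tells it. Once lines are checked separately, the value of a lie depends on which of its lines are true, and a form with $d$ lines has $m^d$ types. Their concluding section asks about partial verification and about designing the allocation rule together with the audits.

Solving each line separately is far from optimal. Suppose each line is worth $0$ or $1$ with equal probability, a check costs $1$, and a false claim is fined $2$. The best one-line policy loses $1/4$, so separate audits lose $d/4$. The principal could instead offer a flat payment slightly above $d/2$ and check only agents who ask for more. We show that the optimal loss in this example is $(\frac12+o(1))\sqrt{d\ln d}$. Our main task is to handle lines that differ in size, frequency and cost.

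**Our contributions.** All results assume independent additive lines and the bounds (1) on fines. The principal may pay more than the amount claimed. Approximation is measured on the loss, which can be much smaller than the total payment.

1. We determine the optimal loss to first order whenever it is large compared with every single claim (Theorem 1). It is the value of a concave entropy program that involves neither audit costs nor fines. The dual program yields a policy with $O(\log d)$ standard deductions.
2. We evaluate the formula for groups of identical lines (Corollary 1). For yes/no lines and report-independent valuations, it is also attained with payments fixed as in [9] (Proposition 1).
3. Under the dispersion condition (2), we give a polynomial-time approximation scheme for claims of arbitrary sizes, including rare and very large ones (Theorem 2).

### 1.1 Related Work

Costly state verification goes back to Townsend [21]. Border and Sobel [5] study random audits, Ben-Porath, Dekel and Lipman [4] study allocation, and Estornell, Das and Vorobeychik [13] study classification. In these models, as in [9], one audit verifies an agent's whole report.

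Glazer and Rubinstein [14] and Carroll and Egorov [7] let a receiver verify one coordinate of a report. Checking coordinates in proportion to their claimed contributions is an idea from [7]. Ebrahimi and Franceschetti [12] design a linear classifier together with one audit rate per feature, and Chou and Yang [8] choose audit rates for documents shared among agents. Our audit rates may depend on the entire report, which is the source of both the savings and the computational difficulty. We know of no earlier approximation scheme or first-order formula for this problem.

Diamond [11] showed that pooling independent risks lowers the cost of providing incentives, and Kaplow [16] analyzed standard deductions as a way to save administrative costs. The analogue in pricing is bundling [1]. Multi-item pricing has constant-factor results for additive buyers [3] and a quasi-polynomial scheme for unit-demand buyers [17]. We borrow three ideas from that literature: separating ordinary from exceptional values [19], pruning menus [2], and bounding the optimum by flows on the type space [6]. Its revenue guarantees do not give multiplicative bounds on our loss.

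## 2 Audit Mechanism Problem with Many Claims

**Basic setup.** There is a unit mass of agents. A type is a vector $y=(y_1,\dots,y_d)$, where $y_j$ is the amount owed on line $j$. It lies in a set $V_j\subset[0,\infty)$ with $0\in V_j$ and $2\le |V_j|\le m$. The coordinates of the random type $Y$ are independent, with known full-support laws $q_j$. The agent's entitlement is $S(y)=\sum_j y_j$.

An agent reports $x\in\prod_jV_j$. Checking line $j$ costs $\lambda_j$ and reveals whether $x_j>y_j$. If so, the agent pays the fine $\operatorname{pen}_j(x_j)$. Throughout, $\operatorname{pen}_j$ is nondecreasing and, for a constant $\rho>0$,

$$\operatorname{pen}_j(v)>v,\qquad \rho\le c_j(v):=\frac{\lambda_j}{\operatorname{pen}_j(v)}\le 1. \tag{1}$$

The conditions $\operatorname{pen}_j(v)>v$ and $c_j\le1$ follow from the assumptions of [9] once the lowest payment is normalized to zero. Monotonicity and the lower bound $\rho$ are additional. Section 4 also assumes

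$$\mathbb E|Y_j-\mathbb EY_j|\ge\rho\,\mathbb EY_j\quad\text{for all }j. \tag{2}$$

This holds, for example, if each line is zero for at least a $\rho/2$ fraction of agents.

**Agents' utilities and strategies.** A *policy* specifies a payment $u(x)\ge S(x)$ and check probabilities $p(x)\in[0,1]^d$ for every report. Type $y$ obtains

$$u(x)-\sum_{j:x_j>y_j}p_j(x)\operatorname{pen}_j(x_j)$$

from reporting $x$. In an equilibrium, every type mixes over its best reports. We call $s_j(x)=p_j(x)\operatorname{pen}_j(x_j)$ the *stake* on line $j$. Maintaining it costs $c_j(x_j)s_j(x)$.

**Principal's loss.** The principal receives a valuation $\operatorname{val}(y,x)\le\operatorname{val}(y,y)$, pays $u(x)$ and the audit costs, and collects the fines. Her *loss* is the amount by which her expected utility falls short of the full-information value $\mathbb E[\operatorname{val}(Y,Y)-S(Y)]$. Let $\mathrm{OPT}$ be the infimum, over policies, of the loss in the worst equilibrium.

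**Definition 1.** A pair $(u,s)$ is *truthful* if $u\ge S$, $0\le s_j(x)\le\operatorname{pen}_j(x_j)$, and

$$u(x)-u(y)\le\sum_{j:x_j>y_j}s_j(x)\quad\text{for all }x,y. \tag{3}$$

Its loss is $\mathbb E[u(Y)-S(Y)+\sum_jc_j(Y_j)s_j(Y)]$.

An *offer* consists of a payment $a$, a report $x$, and stakes $t_j\in[0,\operatorname{pen}_j(x_j)]$. Its value to type $y$ is $a-\sum_{j:x_j>y_j}t_j$, and its audit cost is $\sum_jc_j(x_j)t_j$.

**Lemma 1 (Truthful form).**

(a) Suppose each type $y$ selects a favorite offer from a finite menu, of value $u(y)\ge S(y)$. Then there is a truthful pair $(u,s)$ whose audit cost at each $y$ is at most that of the selected offer.

(b) $\mathrm{OPT}$ is the minimum loss of a truthful pair, and no equilibrium of any policy has smaller loss. Every truthful pair can be turned into a policy with a unique, truthful equilibrium at arbitrarily small extra loss.

For $d=1$, an optimal pair pays $\max(y,b)$ for some $b\in V_1$. When the valuation does not depend on the report, the threshold policy of [9] achieves the same loss by leaving claims up to $b$ unchecked.

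Inputs are rational. To *compute* a policy is to output a description from which $u(x)$ and $p(x)$ can be evaluated in polynomial time. Proofs of the lemmas are in the appendices.

## 3 Optimal Audits of Many Small Claims

### 3.1 Characterizing the principal's loss

A *density* on line $j$ is a function $f\ge0$ on $V_j$ with $\mathbb Ef(Y_j)=1$. Write $\operatorname{Ent}(f)=\mathbb E[f\ln f]$. For an integer $k\ge0$, define

$$\mathcal P_k(Y)=\max\ \sum_j\mathbb E[(f_j(Y_j)-1)Y_j]. \tag{4}$$

The maximum is over densities $f_j\le1+e^{-k}$ with the following property: for every integer $n>k$, there are densities $g_{j,n}$ such that

$$g_{j,n}\ge f_j-e^{-n}\ \text{ for all }j,\qquad \sum_j\operatorname{Ent}(g_{j,n})\le n. \tag{5}$$

The value $\mathcal P_k$ is nonincreasing in $k$, because $g_{j,n}=1$ satisfies (5) whenever all $f_j\le1+e^{-n}$.

Intuitively, $f$ describes inflated reports. At relative entropy $n$, such reports are about $e^n$ times more common among liars than among honest agents. A line is then worth checking if it is inflated with frequency above $e^{-n}$. Program (4) finds the largest inflation that is not worth catching at any level $n$.

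**Theorem 1 (Entropy formula).** For all $\epsilon,\rho\in(0,1)$ there is a constant $C$ such that every instance satisfying (1) has

$$|\mathrm{OPT}-\mathcal P_0|\le\epsilon\,\mathcal P_0+Cw,\qquad\text{where } w=\max_j\max V_j.$$

Moreover, a policy with worst-equilibrium loss at most $(1+\epsilon)\mathrm{OPT}+Cw$ can be computed in polynomial time. Up to the perturbation in Lemma 1(b), it is a pooled policy with $O(\log d)$ pools.

We first define pooled policies and show that they are dual to (4). We then prove a matching lower bound for all policies.

#### 3.1.1 Pooled policies

**Definition 2 (Splitting).** A *$k$-splitting* writes the amount on each line as

$$v=o_j(v)+r_j(v)+\sum_P\ell_{j,P}(v),$$

where all pieces are nondecreasing and vanish at $0$. We call $o_j$ the *waived part* and $r_j$ the *residual*. The index $P$ runs over finitely many *pools*, each with an integer level $n_P>k$ and a parameter $\gamma_P>0$. The total, threshold and margin of a pool are

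$$\Delta_P(y)=\sum_j\ell_{j,P}(y_j),\qquad \tau_P=\gamma_P\big(n_P+\ln\mathbb Ee^{\Delta_P/\gamma_P}\big),\qquad \mu_P=\tau_P-\mathbb E\Delta_P.$$

Jensen's inequality gives $\mu_P\ge n_P\gamma_P$. The *value* of the splitting is

$$F=\sum_j(\max o_j-\mathbb Eo_j)+e^{-k}\sum_j\mathbb Er_j+\sum_P\big(\mu_P+e^{-n_P}\mathbb E\Delta_P\big).$$

The *pooled policy* offers a standard deduction $\tau_P$ in each pool and checks the pool only when its total is higher:

$$u(x)=\sum_j\big(\max o_j+r_j(x_j)\big)+\sum_P\max\{\tau_P,\Delta_P(x)\},$$

$$s_j(x)=r_j(x_j)+\sum_{P:\Delta_P(x)>\tau_P}\ell_{j,P}(x_j).$$

Clearly $u\ge S$. Truthfulness follows from a general observation. Suppose

$$u(x)=\max_I\Big[a_I+\sum_je_j^I(x_j)\Big],\quad\text{with } e_j^I\text{ nondecreasing and }0\le e_j^I(v)\le v. \tag{6}$$

Then the stakes $e_j^I(x_j)$, for an index $I$ attaining the maximum at $x$, satisfy (3). For the pooled policy, $I$ ranges over sets of pools.

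**Lemma 2 (Duality).** The maximum in (4) is attained by nondecreasing densities, and it equals the infimum of $F$ over $k$-splittings. A splitting with $F\le\mathcal P_k+\eta$ can be computed in time polynomial in the input size and $\log(1/\eta)$. It has at most one pool at each level $k<n\le\lceil2\ln(3d)\rceil$, and no others.

**Lemma 3 (Loss of a pool).**

(a) For a pool of level $n$, any $A\ge0$ and $\tau'=\tau+A\gamma$, we have $\Pr(\Delta>\tau')\le e^{-n-A}$ and

$$\mathbb E[\max\{\tau',\Delta\}-\Delta]+e^A\,\mathbb E[\Delta;\Delta>\tau']\le(1+3e^{-n})(\mu+A\gamma)+e^{-n}\mathbb E\Delta.$$

(b) Suppose $k\ge1$ and all amounts are at most $w$. Turning the residual into a pool of level $2k$ with $\gamma=w+\sqrt{we^kF}$ increases $F$ by at most $(2k+1)\gamma$.

#### 3.1.2 A lower bound for all policies

**Lemma 4 (Gradual inflation).** For each $\epsilon\in(0,1/4]$ there is $k_0(\epsilon)$ with the following property. If $k\ge k_0$ and $(f_j)$ is nondecreasing and feasible for $\mathcal P_k$, then every truthful pair satisfies

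$$(1-\epsilon)^2\sum_j\mathbb E[(f_j-1)Y_j]\le\mathbb E[u-S]+e^{-\epsilon k/5}\,\mathbb E\sum_js_j.$$

In particular, $(1-\epsilon)^2\mathcal P_k\le\mathrm{OPT}$ if also $e^{-\epsilon k/5}\le\rho$.

To prove this, we raise a random type one line at a time. By (3), each increase in payment must be covered by a stake. The entropy constraints ensure that the process charges each stake much less often than the principal pays for it.

**Proof of Theorem 1.** Assume $\epsilon\le1/4$. Choose $k=k(\epsilon,\rho)$ so that the last statement of Lemma 4 applies and $3e^{-k}\le\epsilon$. Compute a splitting with $F\le\mathcal P_k+w$ and apply Lemma 3(b). The resulting splitting has no residual, and its value satisfies

$$F'\le F+(2k+1)\big(w+\sqrt{we^kF}\big)\le(1+\epsilon)\mathcal P_k+C'w,$$

where $C'$ depends only on $\epsilon$ and $\rho$. It is also a $0$-splitting of the same value, so $\mathcal P_k\le\mathcal P_0\le F'$.

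Since $c_j\le1$, Lemma 3(a) with $A=0$ bounds the loss of its pooled policy by $(1+\epsilon)F'$. Together with Lemma 4, this gives

$$(1-\epsilon)^2\mathcal P_k\le\mathrm{OPT}\le(1+\epsilon)F'.$$

Apply Lemma 1(b) and rescale $\epsilon$. ∎

### 3.2 Groups of identical claims

Fix a finitely supported variable $\zeta$ with minimum $0$ and variance $1$. Also fix numbers $0<\alpha_1<\dots<\alpha_G$ and $\sigma_1,\dots,\sigma_G>0$.

**Corollary 1.** Suppose group $i$ has $d_i=\lceil M^{\alpha_i}\rceil$ lines, each distributed as $\sigma_i\zeta/\sqrt{d_i}$, and (1) holds with fixed $\rho$. As $M\to\infty$,

$$\frac{\mathrm{OPT}}{\sqrt{\ln M}}\longrightarrow\max\Big\{\sum_i\sigma_ix_i:\ \sum_{h\le i}x_h^2\le\alpha_i\text{ for all }i\Big\}.$$

In particular, $d$ lines with a common fixed law of variance $\sigma^2$ have $\mathrm{OPT}=(1+o(1))\sigma\sqrt{d\ln d}$.

The same variational problem describes the ground state of Derrida's generalized random energy model [10]. The corollary also complements the result in [9] that higher fines help the principal. Here, multiplying all fines by a constant has no first-order effect.

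### 3.3 Fixed payments

**Proposition 1.** Suppose (1) holds, every line has two values, and $\operatorname{val}(y,x)$ does not depend on $x$. Then the loss bound of Theorem 1 is also achieved, in every equilibrium, by a polynomial-time computable policy with $u=S$.

In this policy, tolerated overstatement takes the place of the standard deductions.

## 4 Optimal Audits of Claims of Any Size

The error term in Theorem 1 matters when a single claim can be as large as the loss. There may be many such lines if each is rarely claimed, so we cannot simply enumerate their joint values.

**Theorem 2 (Approximation scheme).** Fix $\epsilon,\rho\in(0,1)$. For instances satisfying (1) and (2), a deterministic polynomial-time algorithm computes a policy whose unique equilibrium is truthful and whose loss is at most $(1+\epsilon)\mathrm{OPT}$.

The algorithm finds a scale at which small and large claims barely interact. It pools the small claims and solves a linear program over reports with a bounded number of large claims. A fallback policy covers all remaining reports.

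In this section $1/\epsilon\ge50$ is an integer, and constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\rho$. Let $k_1$ be a sufficiently large integer depending on $\epsilon$ and $\rho$.

### 4.1 Separating the scales

Given $L>0$ and an integer $k$, set $w=e^{-2k}L$ and $k'=k/\epsilon^2$. Line $j$ is *heavy* if $\Pr(Y_j>w)>\epsilon^2$. On a heavy line, only the value $0$ is *ordinary*. On any other line, all values up to $w$ are ordinary. The remaining values are *exceptional*.

Let $R_j$ have the law of $Y_j$ conditioned on being ordinary, independently over $j$. The *profile* $B$ is obtained from $Y$ by replacing each ordinary value with a symbol $*$, ordered below all exceptional values. Let $|B|$ count its exceptional entries. Define

$$h_j=(Y_j-\mathbb ER_j)\,\mathbf 1[Y_j\text{ is exceptional}]\ge0,\qquad H=\sum_jh_j.$$

These are functions of $B$, and $\mathbb E[S\mid B]=\sum_j\mathbb ER_j+H$.

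**Lemma 5 (A stable scale).** In polynomial time we can find $L=\Theta(\mathrm{OPT})$ and an integer $k\in[k_1,k_1\epsilon^{-2/\epsilon}]$ such that

$$\mathbb E|B|\le e^{5k},\quad \mathbb EH\le e^{3k}L,\quad \mathcal P_k(R)=O(L),\quad \mathcal P_k(R)-\mathcal P_{k'}(R)=O(\epsilon L).$$

Fix these choices and write $\Phi=\mathcal P_{k'}(R)$.

**Lemma 6 (Fallback).** We can compute a number $T$ and a truthful pair $(u^0,s^0)$ such that $u^0\ge T+H$, $s^0_j\ge h_j$, and

$$\Pr(u^0>T+H)\le e^{-7k},\qquad \mathbb E\Big[u^0-S+\sum_j(s^0_j-h_j)\Big]\le\Phi+O(\epsilon L).$$

The fallback may be expensive because it always stakes $h_j$. We will use it only rarely.

### 4.2 Optimizing over exceptional claims

Let $K=\lceil e^{6k}\rceil$, and call a profile $b$ *sparse* if $|b|\le K$. There are polynomially many sparse profiles. For each, introduce a payment $U(b)\in\mathbb R$, a shortfall $\xi(b)\ge0$, and stakes $t_j(b)\in[0,\operatorname{pen}_j(b_j)]$ on its exceptional lines. Write $C(b)=\sum_jc_j(b_j)t_j(b)$. Consider the linear program

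$$
\begin{aligned}
\mathrm{LP}=\min\quad&\mathbb E\big[(U+\xi-H)+C+e^{8k}\xi;\ B\text{ sparse}\big]\\
\text{subject to}\quad&U(b)+\xi(b)\ge H(b),\\
&U(b)-U(b')\le\sum_{j:b_j>b'_j}t_j(b)\qquad\text{for all sparse }b,b'.
\end{aligned}
\tag{7}
$$

The next lemma shows that no policy gains much by treating ordinary and exceptional claims together.

**Lemma 7 (The two losses add).** $\mathrm{LP}+\Phi\le\mathrm{OPT}+O(\epsilon L)$.

Fix an optimal solution of (7). Set $X=\max(U,0)+C$ on sparse profiles, and set $X=C=\xi=0$ on the others. Since $\mathrm{LP}=O(L)$,

$$\mathbb EX\le\mathbb EH+\mathrm{LP}\le2e^{3k}L,\qquad \mathbb E\xi=O(e^{-8k}L). \tag{8}$$

A rare event can carry a large share of the audit cost if it contains a huge claim. However, the linear program must already pay for checking that claim.

**Lemma 8 (Rare events).** Every event $\mathcal F$ of probability $O(e^{-7k})$ satisfies

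$$\mathbb E\Big[\sum_jc_j(Y_j)h_j;\mathcal F\Big]\le\mathbb E[C;\mathcal F]+O(\epsilon L).$$

**Algorithm 1.**

1. Compute $L$, $k$, $T$ and $(u^0,s^0)$ by Lemmas 5 and 6, and solve (7).
2. Among $W=2^ie^{10k}L$ with $1\le i\le\lceil e^{4k}\rceil$, choose the one minimizing $W\Pr(X>W)$. Call a profile $b$ *kept* if it is sparse and $X(b)\le W$.
3. For each kept $b$, create an offer with payment $T+\epsilon L+U(b)$ and stakes $t(b)$. Its report is $b$, with $*$ read as $0$.
4. Add the fallback offers $(u^0(x),x,s^0(x))$ for all $x$.
5. Give each type its favorite offer. Break ties first toward its own profile's offer and then toward its own fallback offer. Apply Lemma 1.

**Proof of Theorem 2.** The fallback pair is truthful, so each type's best fallback offer is its own, of value $u^0\ge S$. Thus Lemma 1 applies, and a favorite offer can be found in polynomial time.

*Few profiles are discarded.* Summed over the candidates in step 2, the quantities $W\mathbf 1[X>W]$ total at most $2X$. By (8), the chosen $W$ has $W\Pr(X>W)\le4e^{-k}L$. Independence gives $\mathbb E2^{|B|}\le\exp(\mathbb E|B|)$, so

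$$\Pr(|B|\ge K)\le2^{-K}\exp(e^{5k}). \tag{9}$$

For large $k$, this is at most $e^{-k}L/W$. Hence

$$W\Pr(B\text{ is not kept})\le5e^{-k}L. \tag{10}$$

*The fallback is rare.* By the constraints of (7), a type with a sparse profile values every offer from step 3 at no more than $T+\epsilon L+U(B)$. A type with a kept profile therefore takes either its own profile's offer or its fallback. It takes the former if $\xi\le\epsilon L$ and $u^0=T+H$.

Let $\mathcal F$ be the event that the fallback is chosen. By (8), (10) and Lemma 6, $\Pr(\mathcal F)=O(e^{-7k})$.

*Payments.* Let $u$ be the value of the chosen offer. Since $u^0\ge T+H$ and $H\ge0$,

$$u\le u^0+\epsilon L+(U+\xi-H)\mathbf 1[B\text{ sparse}]+W\mathbf 1[B\text{ not sparse}].$$

*Audit costs.* A type taking its own profile's offer costs $C(B)$. A type taking another offer from step 3 costs at most $W$, and its profile is not kept. A type taking the fallback costs at most $\sum_jc_jh_j+\sum_j(s^0_j-h_j)$. By (10) and Lemma 8, the expected audit cost is at most

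$$\mathbb EC+\mathbb E\sum_j(s^0_j-h_j)+O(\epsilon L).$$

Adding the two bounds and using Lemma 6, the loss is at most $\Phi+\mathrm{LP}+O(\epsilon L)$. By Lemma 7 and $L=\Theta(\mathrm{OPT})$, this is $(1+O(\epsilon))\mathrm{OPT}$. Rescaling $\epsilon$ finishes the proof. ∎

**Remark 1.** The algorithms can replace irrational constants and thresholds by sufficiently close rationals. The constraints $u\ge S$ and (3) hold exactly for any choice of pool thresholds, so rounding affects only the error terms.

## 5 Discussion and Future Work

For independent claims and bounded fines, the exponential type space does not prevent near-optimal auditing. Standard deductions handle the small claims, and a linear program handles the large ones.

The exponent in Theorem 2 grows very quickly with $1/\epsilon$ and $1/\rho$, so that theorem is a complexity result rather than a practical method. Theorem 1 needs only one convex program with $O(dm\log d)$ variables.

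We do not know whether an approximation scheme exists without (2), with unbounded ratios of fines to audit costs, or with fixed payments. Correlated claims and eligibility cutoffs are also not covered by our results.

## A Proofs in Section 2

**Proof of Lemma 1.** (a) If $y$ selects $(a,x,t)$, set $s_j(y)=t_j\mathbf 1[x_j\le y_j]$. Any type $z$ could select the same offer, so

$$u(z)\ge u(y)-\sum_{j:z_j<x_j\le y_j}t_j\ge u(y)-\sum_{j:y_j>z_j}s_j(y).$$

Because $\operatorname{pen}_j$ is nondecreasing, the new stakes are feasible and cost no more than the old ones.

(b) A policy is a menu with one offer per report. Its loss in an equilibrium is the sum of three expected quantities: the valuation shortfall, which is nonnegative, the agent's utility minus $S$, and the audit cost. Let each type select a best report of least audit cost. Part (a) then gives a truthful pair whose loss is at most that of any equilibrium.

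Conversely, a truthful pair defines a policy under which honesty is a best response. Average it, with weight $\eta$, with the policy that pays $S$ and checks every line. Honesty is strictly best under the latter, since $\operatorname{pen}_j(v)>v$. It is therefore strictly best under the average, and the loss grows by at most $\eta\sum_j\lambda_j$.

The minimum over pairs is attained because it is a feasible, bounded linear program. ∎

## B Proofs in Section 3

We first identify the best choice of $g_{j,n}$ in (5). For a density $f_j\le2$, let

$$g_{j,n}=\max\{f_j-e^{-n},\theta_{j,n}\}, \tag{11}$$

where $\theta_{j,n}\in(0,1]$ is the unique number making this a density. For any density $g\ge f_j-e^{-n}$, convexity gives

$$\operatorname{Ent}(g)-\operatorname{Ent}(g_{j,n})\ge\mathbb E[(g-g_{j,n})\ln(g_{j,n}/\theta_{j,n})]\ge0.$$

The last step holds because the logarithm is nonnegative, and is positive only where $g_{j,n}=f_j-e^{-n}\le g$. So (11) minimizes entropy, and we use it from now on. It follows that $\operatorname{Ent}(g_{j,n})$ is nondecreasing in $n$.

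**Proof of Lemma 2.** *Finitely many levels suffice.* Let $N=\lceil2\ln(3d)\rceil$. Since $\int_0^2(1+\ln t)^2dt<4$, Cauchy–Schwarz gives $|a\ln a-b\ln b|\le2\sqrt{|a-b|}$ on $[0,2]$. Also $\mathbb E|f_j-g_{j,N}|\le2e^{-N}$. Therefore

$$\operatorname{Ent}(f_j)\le\operatorname{Ent}(g_{j,N})+1/d.$$

If (5) holds at level $N$, which is automatic when $N\le k$, then $f$ itself witnesses all higher levels. Hence (4) is a finite concave program over a compact set.

*Optimal densities are nondecreasing.* Suppose $v<v'$ and $f_j(v)>f_j(v')$. On $\{v,v'\}$, replace $f_j$ and every $g_{j,n}$ by their conditional means. This preserves the constraints and strictly increases the objective.

*Weak duality.* Take a feasible $f$ and any splitting. Then $\mathbb E[(f_j-1)o_j]\le\max o_j-\mathbb Eo_j$ and $\mathbb E[(f_j-1)r_j]\le e^{-k}\mathbb Er_j$. The Gibbs variational formula states that

$$\max_g\{\mathbb E[g\ell]-\gamma\operatorname{Ent}(g)\}=\gamma\ln\mathbb Ee^{\ell/\gamma},$$

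where $g$ ranges over densities. By independence, a pool of level $n$ thus satisfies

$$\sum_j\mathbb E[f_j\ell_j]\le\sum_j\mathbb E[g_{j,n}\ell_j]+e^{-n}\mathbb E\Delta\le\tau+e^{-n}\mathbb E\Delta.$$

Summing over the pieces gives $\mathcal P_k\le F$.

*Strong duality.* Assign multipliers $q_j(v)r_j(v)$ to the constraints $f_j(v)\le1+e^{-k}$. Assign $q_j(v)\ell_{j,n}(v)$ and $\gamma_n$ to the two constraints in (5), for $k<n\le N$. Maximizing the Lagrangian over densities gives exactly $F$, with $o_j(v)=v-r_j(v)-\sum_n\ell_{j,n}(v)$.

All dualized constraints are strict at $f=g=1$. By Slater's condition, $\mathcal P_k$ is the infimum of $F$ over $r,\ell\ge0$ and $\gamma\ge0$. By continuity, we may take $\gamma>0$.

It remains to make the pieces monotone. We use the comonotone improvement theorem [18, 20]. It states that if $Z=\sum_iZ_i$ on a finite probability space, there are nondecreasing functions $\phi_i$ with $\sum_i\phi_i(Z)=Z$ and $\mathbb E\psi(\phi_i(Z))\le\mathbb E\psi(Z_i)$ for every convex $\psi$.

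Apply it to the pieces of each $Y_j$. Means and nonnegativity are preserved, while maxima and exponential moments do not increase. Then subtract from each piece its value at $0$. Neither step increases $F$, and the result is a splitting.

*Computation.* A splitting divides each gap between consecutive values of $V_j$ among its pieces, so the pieces range over a product of simplices. The function $F$ is jointly convex in the pieces and $\gamma$, and independence lets us evaluate it line by line.

Raising $\gamma_n$ by $\delta$ increases $F$ by at most $n\delta$. Also $F\ge\gamma_n$, while waiving everything has value at most $\sum_j\max V_j$. Up to error $O(\eta)$, we may therefore restrict each $\gamma_n$ to $[\eta/N^2,\ \eta+\sum_j\max V_j]$. The ellipsoid method [15] now applies. ∎

**Proof of Lemma 3.** (a) Markov's inequality gives $\Pr(\Delta>\tau'+z)\le e^{-n-A-z/\gamma}$ for $z\ge0$. Integrating,

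$$\mathbb E(\Delta-\tau')^+\le\gamma e^{-n-A},\qquad \mathbb E[\Delta;\Delta>\tau']\le(\tau'+\gamma)e^{-n-A}.$$

Substitute $\tau'=\mathbb E\Delta+\mu+A\gamma$ and use $\gamma\le\mu$.

(b) The total residual has mean at most $e^kF$ and variance at most $we^kF\le\gamma^2$. Each summand is at most $w\le\gamma$. The inequality $e^z\le1+z+z^2$ for $z\le1$ bounds the new margin by $2k\gamma+\gamma$. The coefficient of the residual's mean in $F$ falls from $e^{-k}$ to $e^{-2k}$. ∎

**Proof of Lemma 4.** *The process.* Use (11) for all $n\ge k$. Then $g_{j,k}=1$, $g_{j,n}\to f_j$, and $\theta_{j,n}$ is nonincreasing in $n$. It follows from (11) that $g_{j,n}-g_{j,n-1}$ is at most $e^{1-n}$ and is a nondecreasing function of $f_j$, hence of $v$. It has mean zero.

Put $\tilde g_{j,n}=\epsilon+(1-\epsilon)g_{j,n}$. Independently for each line, construct a chain $Z_j^k=Y_j,Z_j^{k+1},\dots$ in which $Z_j^n$ has law $\tilde g_{j,n}q_j$. At step $n$, move only the surplus mass, from values where the density falls to values where it rises. Every move is upward, and the probability of a move into $v$ is at most $e^{1-n}q_j(v)$. The chain stabilizes at some $Z_j^\infty\ge Y_j$, with

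$$\mathbb E[Z_j^\infty-Y_j]=(1-\epsilon)\mathbb E[(f_j-1)Y_j]. \tag{12}$$

*Controlling likelihood ratios.* Define

$$\psi_{j,n}=\ln\tilde g_{j,n}(Z_j^n)-(1-\epsilon/2)\operatorname{Ent}(g_{j,n})\le1.$$

On $[0,2]$ we have $z\ln^2z\le3(z\ln z-z+1)$. Indeed, the right side minus the left side vanishes at $1$ and has derivative $\ln z\,(1-\ln z)$. With $t=\epsilon/6$, the inequality $e^z\le1+z+z^2$ for $z\le1$ gives

$$\mathbb Ee^{t\ln\tilde g_{j,n}(Z_j^n)}\le1+t(1+3t)\operatorname{Ent}(\tilde g_{j,n}).$$

Convexity gives $\operatorname{Ent}(\tilde g_{j,n})\le(1-\epsilon)\operatorname{Ent}(g_{j,n})$, so $\mathbb Ee^{t\psi_{j,n}}\le1$.

Let $\mathcal G$ be the event that, for every $n>k$, all prefix sums and all suffix sums of $(\psi_{1,n},\dots,\psi_{d,n})$ are at most $\epsilon n/8+1$. Condition on the entire chain of one line, which contributes at most $1$ to each sum. The maximal inequality for nonnegative supermartingales, applied to the other lines, bounds the conditional failure probability by

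$$2\sum_{n>k}e^{-\epsilon^2n/48}\le\epsilon$$

for large $k$. Since $Z_j^\infty\ge Y_j$, (12) implies

$$\mathbb E[S(Z^\infty)-S(Y);\mathcal G]\ge(1-\epsilon)^2\sum_j\mathbb E[(f_j-1)Y_j]. \tag{13}$$

*Charging the stakes.* Within step $n$, update the lines in order. Write

$$Z^{n,j}=(Z_1^n,\dots,Z_j^n,Z_{j+1}^{n-1},\dots,Z_d^{n-1}),$$

and let $M_{n,j}$ be the event that line $j$ moves at step $n$. From $u\ge S$ and (3),

$$S(Z^\infty)-S(Y)\le u(Y)-S(Y)+\sum_{n>k}\sum_j\mathbf 1[M_{n,j}]\,s_j(Z^{n,j}). \tag{14}$$

By independence,

$$\Pr(M_{n,j},\,Z^{n,j}=z)\le e^{1-n}\Lambda_{n,j}(z)\Pr(Y=z),$$

where $\Lambda_{n,j}(z)=\prod_{i<j}\tilde g_{i,n}(z_i)\prod_{i>j}\tilde g_{i,n-1}(z_i)$. On $\mathcal G$, monotonicity of the entropies and (5) give

$$\ln\Lambda_{n,j}(Z^{n,j})\le(1-\epsilon/2)n+2(\epsilon n/8+1)=(1-\epsilon/4)n+2.$$

Hence $\mathbb E[s_j(Z^{n,j});M_{n,j}\cap\mathcal G]\le e^{3-\epsilon n/4}\,\mathbb Es_j(Y)$. For large $k$, these coefficients sum over $n>k$ to at most $e^{-\epsilon k/5}$.

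Take the expectation of (14) on $\mathcal G$, use $u-S\ge0$, and compare with (13). The last statement of the lemma follows from $c_j\ge\rho$. ∎

**Proof of Corollary 1.** Let $x\ge0$ attain the stated maximum $\kappa$. Since $w\to0$, Theorem 1 reduces the claim to $\mathcal P_0=(\kappa+o(1))\sqrt{\ln M}$.

For the lower bound, use on group $i$ the density

$$f=1+(1-\epsilon)x_i\sqrt{(\ln M)/d_i}\,(\zeta-\mathbb E\zeta).$$

The objective is $(1-\epsilon)\kappa\sqrt{\ln M}$, and group $i$ has total entropy $(\frac12+o(1))(1-\epsilon)^2x_i^2\ln M$. At level $n$, let $i$ be the last group with $\max f>1+e^{-n}$, if there is one. Then $n\ge(\alpha_i/2-o(1))\ln M$. Taking $g=f$ on groups up to $i$, and $g=1$ elsewhere, satisfies (5) for large $M$. Now let $\epsilon\to0$.

For the upper bound, take Lagrange multipliers $\nu_i\ge0$ with $\sigma_h=\sum_{i\ge h}\nu_ix_h$. The vectors $z_i=\nu_i(x_1,\dots,x_i,0,\dots,0)$ sum to $\sigma$, and complementary slackness gives $\sum_i\sqrt{\alpha_i}\|z_i\|_2=\kappa$.

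For each $z_i\ne0$, form a pool containing the fraction $z_{i,h}/\sigma_h$ of every line in group $h$. Its total has variance $\|z_i\|_2^2$ and mean $O(\sqrt{d_i})$. Give it level $n_i=\lceil\frac12\alpha_i\ln M\rceil$ and parameter $\gamma_i=\|z_i\|_2/\sqrt{2n_i}$. Every summand is $o(\gamma_i)$, so its margin is $(1+o(1))\sqrt{2n_i}\|z_i\|_2$. Also $e^{-n_i}\mathbb E\Delta_i=O(1)$. Lemma 2 completes the proof. ∎

**Proof of Proposition 1.** Let $V_j=\{0,w_j\}$. Start from the residual-free splitting in the proof of Theorem 1, with $k$ large. Delete a line from a pool of level $n$ if its share there is below $n^{-2}$. This deletes at most a $2/k\le\epsilon$ fraction of any line. Rescale the line's remaining shares to sum to one, and divide every $\gamma$ by $1-\epsilon$.

Each share is multiplied by a factor in $[0,(1-\epsilon)^{-1}]$. Since $t\mapsto\ln\mathbb Ee^{t(Y_j-\mathbb EY_j)}$ is nondecreasing for $t\ge0$, the value grows by at most the factor $(1-\epsilon)^{-1}$.

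Raise each threshold to $\tau'=\tau+A\gamma$, where $A=\ln(2n^2)\le\epsilon n$. Pay $S(x)$. Check a claimed line $j$ only if it belongs to a pool with $\Delta(x)>\tau'$, using stake $\min\{2w_j,\operatorname{pen}_j(w_j)\}>w_j$.

A best report $x$ of type $y$ contains no false claim with a positive stake. Withdrawing such a claim would save more than $w_j$ in expected fines and would raise no other stake. Hence no fines are paid, and $\Delta_P(x)>\tau'_P$ implies $\Delta_P(x)\le\Delta_P(y)$. It follows that

$$S(x)\le\sum_j\max o_j+\sum_P\max\{\tau'_P,\Delta_P(y)\},$$

and that the audit cost is at most $\sum_P2n_P^2\Delta_P(y)\mathbf 1[\Delta_P(y)>\tau'_P]$. Since $e^A=2n^2$ and $A\gamma\le\epsilon\mu$, Lemma 3(a) bounds the loss by $(1+O(\epsilon))F'$. Rescale $\epsilon$. ∎

## C Proofs in Section 4

**Proof of Lemma 5.** *Choosing $L$.* By Lemma 4 with parameter $1/4$, there is $k_*=k_*(\rho)$ with $\mathcal P_{k_*}(Y)\le2\,\mathrm{OPT}$. By Lemma 3(a), the pooled policy of a $k_*$-splitting has loss at most $4e^{k_*}F$. Thus $\mathcal P_{k_*}(Y)=\Theta(\mathrm{OPT})$.

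Take sets $I_j\subseteq V_j$ and put $M=\sum_jq_j(I_j)$. Consider the densities

$$f_j=1+\frac{e^{-k_*}}{\sqrt{1+M}}\big(\mathbf 1_{I_j}-q_j(I_j)\big).$$

They are feasible for $\mathcal P_{k_*}$ with $g=f$, because $\sum_j\operatorname{Ent}(f_j)\le\sum_j\operatorname{Var}(f_j)\le1$. Therefore

$$\sum_j\mathbb E[Y_j-\mathbb EY_j;\,Y_j\in I_j]\le e^{k_*}\mathcal P_{k_*}(Y)\sqrt{1+M}. \tag{15}$$

Using only the largest value of one line gives a positive lower bound on $\mathcal P_{k_*}(Y)$ of polynomial bit length. So Lemma 2 computes a factor-two estimate of $\mathcal P_{k_*}(Y)$. Call it $L$.

*Bounding exceptional values.* Fix any $k\ge k_1$. If $\mathbb EY_j>w/2$, let $I_j=\{v>\mathbb EY_j\}$. Otherwise let $I_j=\{v>w\}$. Denote the $j$th summand of (15) by $a_j$.

In the first case, (2) gives $a_j\ge\rho\,\mathbb EY_j/2$. In the second, $a_j\ge\frac12\mathbb E[Y_j;Y_j>w]$. In both cases,

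$$a_j\ge\tfrac\rho2\,\mathbb E[Y_j;Y_j>w],\qquad a_j\ge\tfrac\rho4\,w\,q_j(I_j).$$

For $a=\sum_ja_j$, (15) now yields $a=O(L\sqrt{1+a/w})$, so $a=O(L^2/w)$. Consequently,

$$\sum_j\mathbb E[Y_j;Y_j>w]=O(e^{2k}L),\qquad\sum_j\Pr(Y_j>w)=O(e^{4k}).$$

There are thus $O(e^{4k}/\epsilon^2)$ heavy lines. On each of them, the values up to $w$ add at most $1$ to $|B|$ and at most $w$ to $H$. The first two bounds follow because $k\ge k_1$.

*Choosing $k$.* Set $k_{i+1}=k_i/\epsilon^2$, and let $R^i$ be the ordinary instance at scale $k_i$. Define

$$\phi_i=\mathcal P_{k_i}(R^i),\qquad\phi'_i=\mathcal P_{k_{i+1}}(R^i).$$

Suppose an instance $Z'$ is obtained from $Z$ by either making each line constant or conditioning it on a set of probability at least $1-\epsilon^2$. Extend optimal densities $f_j$ and $g_{j,n}$ for $Z'$ by the value $1$. This preserves feasibility. Each line's contribution to the objective is nonnegative, since $f_j$ is nondecreasing, and is multiplied by at least $1-\epsilon^2$. Hence $\mathcal P_k(Z)\ge(1-\epsilon^2)\mathcal P_k(Z')$ for every $k$.

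This applies to the pairs $(Y,R^i)$ and $(R^i,R^{i+1})$. It gives $\phi_i=O(L)$ and $\phi'_i\ge(1-\epsilon^2)\phi_{i+1}$. Therefore

$$\sum_{i=1}^{1/\epsilon}(\phi_i-\phi'_i)\le\phi_1+\epsilon^2\sum_{i=1}^{1/\epsilon}\phi_{i+1}=O(L).$$

Some term is $O(\epsilon L)$. We find one by computing all the values to accuracy $\epsilon L$. ∎

**Proof of Lemma 6.** Compute a $k$-splitting of $R$ with

$$F\le\mathcal P_k(R)+\epsilon L=\Phi+O(\epsilon L).$$

Moving all pools of level at most $k'$ into the residual would give a $k'$-splitting of value at most $F-\sum_{n_P\le k'}\mu_P$. That value is at least $\Phi$, so these margins sum to $O(\epsilon L)$. Since $\mu_P\ge n_P\gamma_P$,

$$k\sum_P\gamma_P\le\sum_{n_P\le k'}\mu_P+\epsilon^2F=O(\epsilon L). \tag{16}$$

Turn the residual of the original splitting into a pool by Lemma 3(b). Its parameter is $O(e^{-k/2}L)$, so both (16) and $F\le\Phi+O(\epsilon L)$ remain true. Set $\tau'_P=\tau_P+7k\gamma_P$.

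Extend every piece of line $j$ to exceptional values by assigning it its mean under $R_j$. The pieces now sum to $Y_j-h_j$. Their means are unchanged, and by Jensen's inequality their exponential moments do not increase. The proof of Lemma 3(a) uses only the mean and an upper bound on the exponential moment, so its conclusions still hold under $Y$. Define

$$T=\sum_j\max o_j+\sum_P\tau'_P,\qquad u^0=T+H+\sum_P(\Delta_P-\tau'_P)^+,$$

$$s^0_j=h_j+\sum_{P:\Delta_P>\tau'_P}\ell_{j,P}.$$

Then $u^0\ge S$, $u^0\ge T+H$ and $s^0_j\ge h_j$.

For truthfulness, write $u^0$ in the form (6) with $e_j^I=h_j+\sum_{P\in I}\ell_{j,P}$. Let $\chi$ be the sum of the other pieces of line $j$. On ordinary values, $e_j^I(v)=v-\chi(v)$ is nondecreasing. On exceptional values it equals $v-\mathbb E\chi(R_j)$. At the largest ordinary value, $\chi$ is at least its mean. So $e_j^I$ is nondecreasing on all of $V_j$ and lies in $[0,v]$, as required.

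Finally, Lemma 3(a) gives $\Pr(u^0>T+H)\le\sum_Pe^{-n_P-7k}\le e^{-7k}$ and

$$\mathbb E\Big[u^0-S+\sum_j(s^0_j-h_j)\Big]\le(1+3e^{-k})\Big(F+7k\sum_P\gamma_P\Big)\le\Phi+O(\epsilon L).$$

∎

**Proof of Lemma 7.** Let $(u,s)$ be an optimal truthful pair. For every profile $b$, define

$$U(b)=\mathbb E[u\mid b]-\sum_j\mathbb ER_j-(1-\epsilon)^2\Phi,$$

$$\xi(b)=e^{-\epsilon k'/5}\,\mathbb E\Big[\sum_js_j\,\Big|\,b\Big]+e^{-k'}w|b|,$$

and let $t_j(b)=\mathbb E[s_j\mid b]$ on exceptional lines.

Couple types with profiles $b$ and $b'$ by filling their $*$ entries from the same draw of $R$. The first type exceeds the second on line $j$ exactly when $b_j>b'_j$. Averaging (3) gives the incentive constraints of (7).

Next, take an optimal nondecreasing $f$ for $\mathcal P_{k'}(R)$. Each line contributes at most $e^{-k'}w$ to its value. Conditional on $b$, the ordinary lines are independent with the laws of the $R_j$, and the restriction of $f$ to them is feasible.

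Apply Lemma 4 to these lines, after subtracting the fixed exceptional amounts from $u$ and $S$. We obtain

$$\mathbb E[u-S\mid b]+\xi(b)\ge(1-\epsilon)^2\Phi.$$

Since $\mathbb E[S\mid b]=\sum_j\mathbb ER_j+H(b)$, this says $U(b)+\xi(b)\ge H(b)$. So the solution is feasible.

We have $\epsilon k'/5\ge10k$, $\mathbb E\sum_js_j\le\mathrm{OPT}/\rho$ and $\mathbb E|B|\le e^{5k}$. Hence $\mathbb E\xi=O(e^{-10k}L)$. The integrand in (7) is nonnegative on all profiles, so dropping the restriction to sparse ones gives

$$\mathrm{LP}\le\mathrm{OPT}-(1-\epsilon)^2\Phi+(1+e^{8k})\mathbb E\xi.$$

The claim follows from $\Phi=O(L)$. ∎

**Proof of Lemma 8.** If $B$ is not sparse, then for every $j$ at least $K$ other lines are exceptional. Independence and (9) give

$$\mathbb E[H;B\text{ not sparse}]\le\mathbb EH\cdot\Pr(|B|\ge K)=O(\epsilon L).$$

For each $j$, let $B^j$ be $B$ with entry $j$ redrawn independently. Then $B^j$ has the law of $B$ and is independent of $h_j$.

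Suppose $B$ is sparse with $H>0$, and let $i$ maximize $h_i$. Line $i$ is exceptional, so $B^i$ is also sparse. The constraints of (7) give

$$t_i(B)\ge U(B)-U(B^i)\ge h_i-\xi(B)-X(B^i).$$

Thus $h_i\le t_i(B)+\xi(B)+\min\{h_i,X(B^i)\}$. Maximality of $h_i$ also gives

$$(H-h_i)^2\le H(H-h_i)\le\sum_jh_j(H-h_j)=\sum_{j\ne l}h_jh_l.$$

Using $c_j\le1$, we conclude that on sparse profiles

$$\sum_jc_j(Y_j)h_j\le C+\xi+\Big(\sum_jh_jX(B^j)\Big)^{1/2}+\Big(\sum_{j\ne l}h_jh_l\Big)^{1/2}.$$

By independence, the last two terms have second moments at most $\mathbb EH\cdot\mathbb EX$ and $(\mathbb EH)^2$. Both are $O(e^{6k}L^2)$. By Cauchy–Schwarz, their expectations on $\mathcal F$ are

$$O\big(e^{3k}L\sqrt{\Pr(\mathcal F)}\big)=O(e^{-k/2}L)=O(\epsilon L).$$

Finally, $\mathbb E\xi=O(\epsilon L)$ by (8). ∎
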